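# The Time Exponent of Learning Simple Conceptual Graphs by Lists of Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning of a labeled graph with $k$ vertices from positive and negative examples is considered in the PAC model. Subsumption is injective, and the result of learning is a list of hypotheses (sets of graphs), as in the JSM method. For examples and label sets of size polynomial in $k$, an algorithm is presented that attains any constant error in time $2^{O(k^{3/2}\log k)}$, whereas exhaustive search takes time $2^{\Theta(k^2)}$. Under the randomized Exponential Time Hypothesis, the exponent $3/2$ is optimal already for examples with $k^2$ vertices and $k$ labels, whatever the number and size of the graphs in the list. Under the same assumption, the exponents in the trade-off between time and the number of hypotheses are determined exactly.

## 1 Introduction

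In this paper we determine how much time is needed to learn a graph by means of hypotheses. In the model of [Kuznetsov 1999], which builds on [Finn 1991] and led to pattern structures [Ganter 2001], examples are labeled graphs and hypotheses are sets of their common subgraphs. A new example is classified by the hypotheses it contains. The cost of learning is bounded there in terms of the number of concepts and the cost of operations on graphs. We ask how many hypotheses, and how much time, are actually needed for accurate classification.

Suppose that the goal property is to contain an unknown graph with $k$ vertices, and that examples have at most $k^2$ vertices. Let the learner output $2^{O(k^\sigma)}$ hypotheses. Assuming the randomized Exponential Time Hypothesis (ETH), we prove that the infimum of the $\tau$ for which it can work in time $2^{O(k^\tau)}$ is

$$\tau(\sigma)=\begin{cases}2, & 0\le\sigma\le1,\\ 3-\sigma, & 1\le\sigma\le 3/2,\\ 3/2, & \sigma\ge 3/2.\end{cases}$$

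Thus the exponent of exhaustive search can be lowered, but only by producing exponentially many hypotheses, although a single one would classify perfectly. The lower bound applies to every algorithm that outputs a list of hypotheses. It is not explained by the hardness of subgraph isomorphism, since testing a graph with $k$ vertices against an example costs only $2^{O(k\log k)}$.

Learning of related classes in polynomial time was excluded in [Haussler 1989] and [ten Cate 2024], unless RP = NP. The closest quantitative results concern learning by DNF formulas. A square-root exponent is attained in [Alekhnovich 2008] and [Hellerstein 2012], and our algorithm adapts their balance between branching and enumeration. The latter paper has a matching lower bound for equivalence queries, but that bound is information-theoretic and does not apply to random examples. For random examples, hardness of learning by larger formulas is proved in [Alekhnovich 2008], and quasi-polynomial bounds under ETH are given in [Koch 2023]. We know of no earlier tight exponent for learning graphs by lists of hypotheses.

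## 2 Learning from Examples Given by Graphs

Graphs are simple and undirected. Their vertices carry labels from a partially ordered set $\Lambda$. We write $[m]=\{1,\dots,m\}$, and $\log$ is the binary logarithm.

**Definition 1.** A graph $G$ *subsumes* $F$, or $F\preceq G$, if some injection $\varphi:V(F)\to V(G)$ takes edges to edges and *respects labels*, i.e., the label of each $v$ is at most that of $\varphi(v)$. Such a map is an *embedding*. ◇

**Definition 2.** A *hypothesis* is a finite set $h$ of graphs. It *covers* $G$ if $F\preceq G$ for all $F\in h$. A *rule* is an explicitly written list of hypotheses, and its *size* is their number. A rule classifies $G$ positively if one of its hypotheses covers $G$, and negatively otherwise. ◇

The positive hypotheses of [Kuznetsov 1999] are a special case. They are sets $\{G_1\}\sqcap\dots\sqcap\{G_l\}$ of maximal common subgraphs of positive examples that cover no negative example. That model also has negative hypotheses, and it abstains when hypotheses of both signs or of neither sign apply. If abstention counts as an error, discarding the negative hypotheses gives a rule with no larger error. Hence our lower bound applies to that model too.

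**Definition 3** (following [Valiant 1984]). A *learner* is a randomized algorithm that receives $2\le k\le n$, the ordered set $\Lambda$ with $|\Lambda|\le n$, and $0<\varepsilon<1$. A *target* $H$ with at most $k$ vertices and a distribution on graphs with at most $n$ vertices are unknown to it. It may draw independent examples $G$ from the distribution, marked positive if $H\preceq G$ and negative otherwise. For every target and distribution it must output, with probability at least $2/3$, a rule that misclassifies a new example with probability at most $\varepsilon$. ◇

We use the following bound [Blumer 1987]. If a class contains $K$ rules and at least $\varepsilon^{-1}\ln(10K)$ examples are drawn, then with probability at least $9/10$ every rule of the class that is consistent with them has error at most $\varepsilon$. In particular, trying all possible targets gives a learner with one hypothesis and time $2^{k^2/2}n^{O(k)}\varepsilon^{-O(1)}$.

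## 3 Learning from Meets of Few Examples

A common subgraph of a few positive examples may have accidental edges besides those of the target. We do not try to identify them. It suffices that a typical positive example lacks only a few of them.

Fix $\rho\in[k]$. Put $d=\lceil k^2/\rho\rceil$, $J=(k^2+1)^d$, and $S=\lceil(Jn/\varepsilon)^c\rceil$, where $c$ is a sufficiently large absolute constant.

**Algorithm 1.**

**Step 0.** Draw $S$ examples. Let $E$ be the multiset of the positive ones. The rule is empty.

**Step 1.** If $E$ is empty, halt. Otherwise choose $G_1,\dots,G_\rho$ from $E$ independently and uniformly.

**Step 2.** Go through all $l\le k$, all labelings of $[l]$, and all tuples of label-respecting injections $\varphi_i:[l]\to V(G_i)$. For each choice form the labeled graph $C$ on $[l]$ whose edges are the pairs that every $\varphi_i$ takes to an edge.

**Step 3.** For each $C$, let $\mathcal R(C)$ consist of the graphs that arise from $C$ by deleting at most $d$ edges and are subsumed by no negative example of the sample.

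**Step 4.** Choose $C$ for which $\mathcal R(C)$ covers the most elements of $E$, taking each of its graphs as a separate hypothesis. Add these hypotheses to the rule and remove the covered examples from $E$. Halt after $\lceil\log(10S)\rceil$ rounds; otherwise go to Step 1. ◇

**Theorem 1.** *Algorithm 1 is a learner with time $n^{O(k\rho+k^2/\rho)}\varepsilon^{-O(1)}$. Its rule has size at most $k^{O(k^2/\rho)}\log(n/\varepsilon)$, and each hypothesis is a single graph with at most $k$ vertices.*

**Proof.** Let $V(H)=[l]$. For every positive example $G$ fix an embedding of $H$, and let $e(G)\supseteq E(H)$ be the set of pairs that it takes to edges. In each round, one of the graphs $C$ has the labels of $H$ and the edge set $e(G_1)\cap\dots\cap e(G_\rho)$.

Let $G_0$ be one more random element of $E$. For a given pair there is at most one $j\in\{0,\dots,\rho\}$ such that the pair lies in all $e(G_i)$ with $i\ne j$ but not in $e(G_j)$. By symmetry,

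$$\mathbb E\,|E(C)\setminus e(G_0)|\le\binom k2\Big/(\rho+1)\le d/2.$$

So with probability at least $1/2$ this difference has at most $d$ elements. Deleting them from $C$ gives a graph $F$ with $H\preceq F\preceq G_0$. No negative example subsumes $F$, so $F\in\mathcal R(C)$.

Each round therefore at least halves the expected size of $E$. With probability at least $9/10$, the set $E$ becomes empty and the rule is consistent with the sample.

The rule has $O(J\log S)$ graphs, which gives the stated size. The logarithm of the number of such rules is $O(Jk^2\log n\log S)$, so the bound of [Blumer 1987] applies when $c$ is large. Each round examines $n^{O(k\rho)}$ graphs $C$. For each of them it makes at most $JS$ subsumption tests, of cost $n^{O(k)}$ each. ◇

For $\rho=\lceil\sqrt k\,\rceil$ the time is $n^{O(k^{3/2})}\varepsilon^{-O(1)}$.

## 4 Encoding of Truth Assignments

For the lower bound, the edges of the target will encode a satisfying assignment of a formula. Positive examples will force every useful hypothesis to be sparse. If the formula is far from satisfiable, a single negative example will subsume all sparse hypotheses.

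The difficulty is that the formula has many more than $k$ variables, while an embedding of the target can verify a computation of only about $k$ steps. We therefore need an encoding whose sparse supersets can be decoded locally, by a small circuit.

Decoding a witness from a sparse superset goes back to [Umans 1999]. We use multiplicity codes [Kopparty 2014] and their decoding through differential equations [Kopparty 2015], with large input lists as in [Kalev 2022]. Local list recovery of these codes is studied in [Kopparty 2023]. Lemma 1 is a standard device of group testing, cf. [Ngo 2011].

Two published results are needed. Clauses have three distinct variables. A formula is *$\eta$-unsatisfiable* if every assignment violates at least an $\eta$ fraction of its clauses.

**Short PCPs** [Ben-Sasson 2008], [Dinur 2007]. For some constant $\eta>0$, a polynomial-time reduction takes a 3-CNF with $v$ clauses to one with $v\log^{O(1)}v$ clauses. It takes satisfiable formulas to satisfiable ones and all others to $\eta$-unsatisfiable ones.

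The randomized ETH asserts that, for some $c>0$, 3-SAT with $v$ variables has no bounded-error algorithm with time $O(2^{cv})$. By the sparsification lemma [Impagliazzo 2001], one may assume $O(v)$ clauses. So the hypothesis implies:

(H) *For no $\delta>0$ can a bounded-error algorithm distinguish satisfiable from $\eta$-unsatisfiable formulas with at most $M$ variables and $M$ clauses in time $2^{O(M^{1-\delta})}$.*

**Parallel repetition** [Raz 1998]. Choose $a$ clauses independently and uniformly, and a uniformly random variable in each. One player receives the clauses and gives three truth values for each. The other receives the variables and gives a value for each. They win if every clause is satisfied by its three values and the two answers agree on every chosen variable. There is $c_\eta>0$ such that, for an $\eta$-unsatisfiable formula, non-communicating players win with probability at most $2^{-c_\eta a}$.

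Fix a rational constant $\theta\in(3/2,2)$ and an integer constant $D\ge2$. Let $\Phi$ be a formula with at most $M$ variables and $M$ clauses, where $M$ is sufficiently large. Put

$$\kappa=M^{1/\theta},\qquad w=\lceil\kappa^{\theta-1}\rceil,\qquad m=\lceil\kappa^{2-\theta}\rceil,\qquad b=\lceil M^{1/D}\rceil.$$

Then $wm=O(\kappa)$ and $m^2=O(\kappa)$. Let $q$ be a prime between $b\log^3M$ and $2b\log^3M$, and let $B$ be the power of two in $[mq^3,2mq^3)$. Put

$$s=\lfloor\log(qB)\rfloor+1,\qquad L=sqB,\qquad a=\lfloor 2c_\eta^{-1}\log L\rfloor+1,\qquad \Delta=3aDb.$$

Both $s$ and $a$ are $O(\log M)$. Hence

$$qB<2^s\le2qB,\qquad s\le\Delta,\qquad s\Delta<q/2,\qquad 3a\le q/4.$$

Any fixed power of $\log M$ is eventually less than $q$. For this reason, the exponents hidden in $q^{O(1)}$ below are absolute constants, **independent of $D$**.

Let $P=\mathbb F_q^D$, so that $M\le|P|\le Mq$. Identify the variables of $\Phi$ with distinct points of the grid $\{0,\dots,b-1\}^D$. For an assignment $x$, let $f_x$ be the polynomial of degree less than $b$ in each coordinate that agrees with $x$ on the variables and vanishes on the rest of the grid.

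The *jet* of a polynomial at $p\in P$ is the list of values at $p$ of its partial derivatives of total order less than $s$, including order zero. We write it as a binary string of a fixed length $\beta$, where $s\le\beta\le\log^{O(D)}M$.

**Lemma 1.** *In randomized polynomial time one can construct maps $h_1,\dots,h_{\beta+3}$ from binary strings of length at most $\beta$ to $[B]$, with circuits of size $Bq^{O(1)}$, such that with probability at least $1-2^{-B}$ the following holds.*

(∗) *For every $Y\subseteq[B]$ with $|Y|\le B/2$, fewer than $B$ strings have all their images in $Y$.*

**Proof.** Regard the strings as distinct elements of $\mathbb F_{2^{\beta+1}}$. Let $h_i$ give the first $\log B$ bits of the value of a random polynomial of degree less than $B$, chosen independently for each $i$. The images of any $B$ distinct strings are then independent and uniform. A union bound over $Y$ and over sets of $B$ strings bounds the probability of failure by $2^B\,2^{(\beta+1)B}\,2^{-(\beta+3)B}=2^{-B}$. ◇

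We assume (∗) in Lemmas 2–4.

**Definition 4.** For $\xi\in\{0,1\}^\beta$, let $\mathrm{code}(\xi)\subseteq[B]$ be the set of images of all prefixes of $\xi$ under all $h_i$. It has at most $q$ elements.

A *table* is a family $W=(W_p)_{p\in P}$ of subsets of $[B]$. It is *thin* if $|W_p|>B/2$ for at most $|P|/4$ points $p$. The *table of an assignment* $x$ is $T^x$, where $T^x_p$ is the code of the jet of $f_x$ at $p$. ◇

A *curve* is a map $\gamma:\mathbb F_q\to P$ whose coordinates are polynomials of degree at most $3a$. Thus $\deg(f_x\circ\gamma)\le\Delta$. For a polynomial $Q(Z_0,\dots,Z_{s-1})$ and $u\in\mathbb F_q[X]$, write $Q[u]=Q(u,u',\dots,u^{(s-1)})$.

**Algorithm 2.**

**Step 0.** The input consists of a curve $\gamma$, sets $Y_t\subseteq[B]$ for $t\in\mathbb F_q$, and the $2^s$ coefficients of a multilinear polynomial $Q$.

**Step 1.** Let $I=\{t:|Y_t|\le B/2\}$. If $|I|<q/2$, fail.

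**Step 2.** For each $t\in I$ list all $\xi$ with $\mathrm{code}(\xi)\subseteq Y_t$. Read each $\xi$ as the jet of a polynomial $f$ at $\gamma(t)$, reducing its entries modulo $q$. By the chain rule compute $(u(t),\dots,u^{(s-1)}(t))$ for $u=f\circ\gamma$. Let $\Xi_t$ be the set of these vectors.

**Step 3.** Fail unless $Q$ is nonzero and vanishes on all the sets $\Xi_t$.

**Step 4.** Put $Q_0=Q$. While $Q_i$ is not constant, let $Z_{j_i}$ be its variable of highest index, and let $Q_{i+1}$ be the coefficient of $Z_{j_i}$ in $Q_i$.

**Step 5.** Go through all nonconstant $Q_i$, all $t\in I$, and all $z\in\Xi_t$ with $Q_{i+1}(z)\ne0$. For each choice output the polynomial $u$ of degree at most $\Delta$ such that $u^{(l)}(t)=z_l$ for $l<j_i$ and $(X-t)^{\Delta-j_i+1}$ divides $Q_i[u]$. ◇

**Lemma 2.** *Algorithm 2 is well defined, outputs at most $L$ polynomials, and has a Boolean circuit of size $B^2q^{O(1)}$. If it does not fail and $T^x_{\gamma(t)}\subseteq Y_t$ for all $t$, then its output includes $f_x\circ\gamma$.*

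**Proof.** In Step 5 write $j=j_i$ and $u=\sum_l u_l(X-t)^l$. The vector $z$ prescribes $u_0,\dots,u_{j-1}$. We have $Q_i=Z_jQ_{i+1}+\widetilde Q$, where $Q_{i+1}$ and $\widetilde Q$ involve only $Z_0,\dots,Z_{j-1}$. For $0\le e\le\Delta-j$, the coefficient of $(X-t)^e$ in $Q_i[u]$ is therefore

$$\frac{(e+j)!}{e!}\,Q_{i+1}(z)\,u_{e+j}+(\text{a function of }u_0,\dots,u_{e+j-1}).$$

The factor of $u_{e+j}$ is nonzero, since $q$ is prime and $\Delta<q$. So the remaining coefficients are determined uniquely, one after another. There are at most $s$ indices $i$, and $|\Xi_t|<B$ by (∗). Hence there are at most $L$ outputs.

In Step 2, extend prefixes one bit at a time and keep those whose images all lie in $Y_t$. By (∗), each length has fewer than $2B$ candidates. Hashing a candidate, looking up its images, and placing it in the list of survivors take $Bq^{O(1)}$ gates.

One evaluation of a multilinear polynomial on field elements or on truncated power series takes $2^sq^{O(1)}=Bq^{O(1)}$ gates. Steps 3 and 5 need $Bq^{O(1)}$ evaluations, and Step 4 only selects coefficients. All loops have bounds known in advance, and the dependence on $j_i$ is handled by trying all $s$ values. This gives the circuit size.

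For the last assertion let $u=f_x\circ\gamma$. For every $t\in I$, its vector of derivatives at $t$ belongs to $\Xi_t$. So $Q[u]$ vanishes on $I$. Its degree is at most $s\Delta<|I|$, whence $Q[u]=0$.

The last polynomial of Step 4 is a nonzero constant. Thus there is $i$ with $Q_i[u]=0$ and $Q_{i+1}[u]\ne0$. By the same degree bound, $Q_{i+1}[u](t)\ne0$ for some $t\in I$. Step 5 outputs $u$ for this $i$, this $t$, and the vector of derivatives of $u$ at $t$. ◇

**Definition 5.** A *test* consists of:

1. Clauses $c_1,\dots,c_a$ of $\Phi$ and a variable $v_i$ in each $c_i$.
2. Two inputs of Algorithm 2. The first curve takes $1,\dots,3a$ to the variables of $c_1,\dots,c_a$, in order. The second takes $1,\dots,a$ to $v_1,\dots,v_a$.

Polynomials $u,\tilde u$ form a *winning pair* if $u(1),\dots,u(3a)$ and $\tilde u(1),\dots,\tilde u(a)$ are Boolean answers that win the repeated game on these questions. The test is *valid* if neither run of Algorithm 2 fails and no winning pair can be taken from the two output lists.

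List the values of the two curves as $p_1,\dots,p_{2q}$, and the corresponding input sets as $Y_1,\dots,Y_{2q}$. The test *refutes* a table $W$ if it is valid and $W_{p_i}\subseteq Y_i$ for all $i$. ◇

By Lemma 2, validity can be checked by a circuit of size $B^2q^{O(1)}$, apart from the requirement that the clauses belong to $\Phi$. This includes the examination of all $L^2$ pairs.

**Lemma 3.** *(a) If $x$ satisfies $\Phi$, no test refutes $T^x$. (b) If $\Phi$ is $\eta$-unsatisfiable, every thin table is refuted by some test.*

**Proof.** (a) By Lemma 2, the two lists of a refuting test would contain the restrictions of $f_x$ to its curves. These form a winning pair.

(b) Let $W$ be thin. Given a tuple of $l\le3a$ points, choose a uniformly random curve taking $1,\dots,l$ to them. Each of its other values is uniform in $P$. So the expected number of $t$ with $|W_{\gamma(t)}|>B/2$ is at most $3a+q/4\le q/2$. Fix a curve with at most $q/2$ such parameters and put $Y_t=W_{\gamma(t)}$.

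Step 3 imposes at most $qB<2^s$ homogeneous linear conditions on $Q$. Fix a nonzero solution. We have now assigned to each tuple an input on which Algorithm 2 does not fail, and hence a list of at most $L$ polynomials.

Let each player take a uniformly random polynomial from the list assigned to the received question and answer with its values. The answer is arbitrary if the list is empty or the values are not Boolean. If no test refutes $W$, the lists contain a winning pair for every possible pair of questions. The players then win with probability at least $L^{-2}>2^{-c_\eta a}$, which contradicts parallel repetition. ◇

## 5 Hard Examples and Complexity

Number the points of $P$ lexicographically and divide them into $R=\lceil|P|/w\rceil$ consecutive rows of $w$ points, the last row possibly shorter. We write a point as $(r,j)$ with $r\in[R]$ and $j\in[w]$. Note that $\kappa/2\le R\le\kappa q+1$ and $Rw\le2|P|$.

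A *column* is a triple $(i,j,z)\in[2q]\times[w]\times[B]$. Let $\mathcal C$ be the set of columns. Then $|\mathcal C|\le\kappa q^{O(1)}$.

Let $\mathcal K$ be a circuit with fan-in at most two whose input describes a test and a *state* from $\{0,\dots,R\}$ for each column. It checks validity, except for membership of the clauses in $\Phi$. It also checks that

$$p_i=(r,j)\ \text{ and }\ z\notin Y_i\quad\Longrightarrow\quad\text{column }(i,j,z)\text{ has state }r.\tag{1}$$

Since $B^2\le\kappa q^{O(1)}$, the circuit has size $\kappa q^{O(1)}$.

We use pairwise incomparable labels. There is one for each row, each column, each of the $a$ clause positions, and each gate of $\mathcal K$, including input gates. The *skeleton* $\Sigma$ has one vertex of each label other than the row labels. It joins each gate to the gates feeding it. It joins each column and each clause position to the input gates carrying its state or clause.

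**Definition 6.** The negative example $N$ has the following vertices.

- For each row there are $m$ vertices.
- For each column there is one vertex per state.
- For each clause position there is one vertex per clause of $\Phi$.
- For each gate there is one vertex per correct assignment of values to its inputs and output. For the output gate of $\mathcal K$, only assignments with output 1 are kept.

Two vertices whose labels are adjacent in $\Sigma$ are joined if they agree on the bits they share. A column vertex of state $r$ is joined to all row vertices except those labeled $r$. In particular, state 0 excludes no row. There are no other edges. ◇

**Definition 7.** A graph $F$ is *well formed* if:

- it has at most $m$ vertices of each row label and at most one of each other label;
- each of its edges either joins a row vertex to a column vertex or joins labels adjacent in $\Sigma$.

Its table $W(F)$ is defined by putting $z\in W(F)_{(r,j)}$ iff some vertex labeled $r$ is adjacent to a column $(i,j,z)$ for some $i$.

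For an assignment $x$, the graph $H_x$ consists of $\Sigma$ and one vertex for each row. The vertex $r$ is joined to $(i,j,z)$ iff $(r,j)\in P$ and $z\in T^x_{(r,j)}$. ◇

Each row vertex of $H_x$ has degree at most $2q^2w$.

**Lemma 4.** *(a) If $x$ satisfies $\Phi$, then $H_x\not\preceq N$. (b) If $F$ is well formed and some test refutes $W(F)$, then $F\preceq N$.*

**Proof.** (a) An embedding of $H_x$ selects an accepting computation of $\mathcal K$ whose clauses belong to $\Phi$. This gives a valid test. Let $p_i=(r,j)$ and $z\in T^x_{p_i}$. The column $(i,j,z)$ is adjacent to row $r$ in $H_x$, so its state is not $r$. By (1), $z\in Y_i$. Thus the test refutes $T^x$, contrary to Lemma 3(a).

(b) Take a refuting test. Give the columns the states required by (1), and give state 0 to all other columns. The resulting accepting computation selects one vertex of $N$ for each label of $\Sigma$, and these vertices preserve the edges of $\Sigma$. Map the row vertices of $F$ injectively to vertices with the same labels.

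If a column $(i,j,z)$ has state $r\ne0$, then $p_i=(r,j)$ and $z\notin Y_i\supseteq W(F)_{(r,j)}$. So $F$ has no edge between this column and a vertex labeled $r$. Hence all edges of $F$ are preserved. ◇

The positive examples must contain $H_x$, although $x$ is unknown to us. A learner may draw far more than $2^m$ examples, so we build them from a fixed pool that is, with high probability, entirely correct.

**Definition 8.** A *block* is a tuple $(U_1,\dots,U_m)$ of subsets of $\mathcal C$. In a *random block*, each column is omitted from each $U_l$ independently with probability $1/(16q^2w)$. A *pool* is a sequence of $4^m$ independent random blocks.

Given a pool, a random graph $G^+$ is formed as follows. Start with $\Sigma$. For each row $r$, independently choose a uniformly random block of the pool, and add $m$ vertices labeled $r$ with neighborhoods $U_1,\dots,U_m$. ◇

**Lemma 5.** *Fix an assignment $x$. With probability $1-o(1)$, the pool has both of the following properties.*

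*(a) Every possible $G^+$ subsumes $H_x$.*

*(b) If $F$ is well formed and $W(F)$ is not thin, then $\Pr[F\preceq G^+]\le2^{-mR/16}$.*

**Proof.** (a) A random $U_l$ fails to contain the neighborhood of a given row vertex of $H_x$ with probability at most $1/8$. All $m$ sets of a block fail with probability at most $8^{-m}$. The union bound over rows and blocks gives $R\,4^m8^{-m}=o(1)$.

(b) Call a tuple $(V_1,\dots,V_m)$ of subsets of $\mathcal C$ *heavy* if its union has at least $wB/32$ elements. It *fits* a block if $V_l\subseteq U_{\pi(l)}$ for all $l$ and some permutation $\pi$. A heavy tuple fits a random block with probability at most

$$m!\left(1-\frac1{16q^2w}\right)^{wB/32}\le\exp\left(m\ln m-\frac{mq}{512}\right)\le16^{-m}.$$

It therefore fits at least $2^m$ blocks of the pool with probability at most $(4^m16^{-m})^{2^m}=4^{-m2^m}$. There are at most $2^{m|\mathcal C|}$ tuples, and $|\mathcal C|=o(2^m)$. So with probability $1-o(1)$, every heavy tuple fits at most a $2^{-m}$ fraction of the pool. Assume this.

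Suppose $W(F)$ is not thin. Then more than $|P|/4$ points satisfy $|W(F)_p|>B/2$. Rows with fewer than $w/16$ such points account for at most $Rw/16\le|P|/8$ of them. Hence at least $|P|/(8w)\ge R/16$ rows have at least $w/16$ such points.

For each of these rows, the neighborhoods of the vertices of $F$ with that label, padded with empty sets, form a heavy tuple. If $F\preceq G^+$, every such tuple fits the block chosen for its row. The blocks are chosen independently, which gives the bound. ◇

**Theorem 2.** *Assume the randomized ETH. Let $\sigma,\tau\ge0$ be constants with $\tau<2$ and $\sigma+\tau<3$. No learner runs in time $2^{O(k^\tau)}$ and outputs rules of size $2^{O(k^\sigma)}$. This holds even for $n=k^2$, $\varepsilon=1/4$, at most $k$ pairwise incomparable labels, and distributions with a single negative example.*

*In particular, no learner runs in time $2^{O(k^\tau)}$ with $\tau<3/2$, whatever the size of its rules.*

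**Proof.** Suppose such a learner exists. A rule cannot be longer than the running time, so we may assume $\sigma\le\tau$, and hence $\sigma<3/2$. We may then assume $\tau\ge1$. Choose $\theta\in(3/2,2)$ with $\tau<\theta$ and $\sigma<3-\theta$.

Put $k=\lceil\kappa q^{c_0}\rceil$, where $c_0$ is a sufficiently large absolute constant. Then there are at most $k/2$ labels, so $H_x$ has at most $k$ vertices. In $N$ and $G^+$, every label other than a clause position occurs at most $k$ times. The clause positions contribute at most $aM\le k^2/2$ vertices. Thus all examples have at most $k^2$ vertices.

For large $M$ we have $q\le\kappa^{4/D}$. Since $c_0$ does not depend on $D$, we can choose $D$ so large that, for some $\delta>0$,

$$k^\tau=O(M^{1-\delta}),\qquad k^\sigma=o(\kappa^{3-\theta})=o(mR).\tag{2}$$

Given $\Phi$, choose the maps of Lemma 1 and a pool, and construct $N$. Run the learner, stopping it if it exceeds its time bound. Answer each request with $N$, marked negative, or with a new $G^+$, marked positive, each with probability $1/2$.

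Accept $\Phi$ iff the output contains a well-formed graph $F$ whose table is thin and is refuted by no test.

A test has at most $k$ bits, so the last condition can be checked by enumeration in time $2^{O(k)}$ per graph. The pool is constructed in time $2^{O(m)}$. By (2), the total time is $2^{O(k^\tau)}=2^{O(M^{1-\delta})}$.

If $\Phi$ is $\eta$-unsatisfiable and (∗) holds, we reject by Lemma 3(b).

Suppose $x$ satisfies $\Phi$. With probability $1-o(1)$, both (∗) and the conclusions of Lemma 5 hold. By Lemmas 4(a) and 5(a), all examples are then marked correctly for the target $H_x$. With probability at least $2/3$, the rule has error at most $1/4$. Such a rule does not cover $N$, and it covers $G^+$ with probability at least $1/2$.

By (2), some hypothesis $h$ of this rule covers $G^+$ with probability at least $2^{-O(k^\sigma)}>2^{-mR/16}$. Since $h$ does not cover $N$, it contains a graph $F\not\preceq N$. This graph is subsumed by some $G^+$, so it is well formed. Its table is thin by Lemma 5(b), and no test refutes the table by Lemma 4(b). So we accept.

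Satisfiable formulas are thus accepted with probability at least $2/3-o(1)$, and $\eta$-unsatisfiable ones with probability $o(1)$. Running the procedure twice and accepting if either run accepts contradicts (H). The last assertion of the theorem is the case $\sigma=\tau$. ◇

**Theorem 3.** *Assume the randomized ETH, and let $n=k^2$ and $\varepsilon=1/4$. For $\sigma\ge0$, the infimum of the $\tau$ for which some learner has time $2^{O(k^\tau)}$ and rule size $2^{O(k^\sigma)}$ equals*

$$\tau(\sigma)=\min\{2,\ \max\{3-\sigma,\ 3/2\}\}.$$

**Proof.** The lower bound is Theorem 2. Exhaustive search gives $\tau(\sigma)\le2$. For $1<\sigma\le3/2$, apply Theorem 1 with $\rho=\lceil k^{2-\sigma+\delta}\rceil$ and small $\delta>0$. The rule has size $2^{O(k^\sigma)}$, and the time is $2^{O(k^{3-\sigma+2\delta})}$. Letting $\delta$ tend to zero gives $\tau(\sigma)\le3-\sigma$. The case $\sigma>3/2$ follows from the case $\sigma=3/2$. ◇

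## 6 Conclusion

Common subgraphs of about $\sqrt k$ positive examples, with about $k^{3/2}$ edges deleted, suffice for learning any target with $k$ vertices. Under the randomized ETH, no algorithm that outputs a list of hypotheses has a better time exponent, even if its hypotheses are arbitrary sets of arbitrarily large graphs. The hypotheses of Algorithm 1 need not be closed, while the lower bound covers closed and non-closed hypotheses alike.

The lower bound concerns this form of output and says nothing about other kinds of classifiers. Its proof uses injective subsumption and a growing set of labels. We leave open whether the same exponents hold for unlabeled graphs and for non-injective projection of conceptual graphs.
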